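# The order of approximation of a density by normal mixtures in divergence-type errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density estimator that is a mixture of normal kernels of bandwidth $h$ cannot be closer to the true density than the best such mixture. We prove a direct and a converse inequality for this smallest error, in information divergence and in squared Hellinger distance, for every density on $\mathbb R^d$. They involve an explicit modulus of smoothness with step $h/\sqrt{\ln(e/\varepsilon)}$, where $\varepsilon$ is the local relative oscillation of the density. They give necessary and sufficient conditions for every regular rate of at most polynomial decay, logarithmic factors included. The direct inequality also holds in $\chi^2$-divergence. For such rates we deduce the order of the gap in the Shannon lower bound. For the Laplace source at mean squared error $\Delta$ it is $(\Delta/\ln(1/\Delta))^{3/2}$. We also find the exact exponent of the average risk of a Dirichlet mixture estimator at bounded, compactly supported densities whose approximation error is of power order.

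**Key Words:** approximability, normal mixtures, information divergence, Shannon lower bound, rate of convergence.

**AMS subject classification:** 62G07, 41A27, 94A34.

## 1 Introduction

Beirlant, Berlinet, Biau and Vajda (2002) smoothed the estimator of Barron (1988) by mixing a reference density with a frequency polygon. Their analysis reduces to a problem of *approximability*: how small is the divergence between a density $f$ and the polygon $p_n^*$ built from its true cell probabilities? They gave sufficient conditions for it to vanish, and a rate when $f$ is smooth and bounded away from zero. They left other smoothers and higher dimensions open.

Mere convergence in information divergence is easy. The polygon is at least half the corresponding histogram $f_n^*$, and both tend to $f$ almost everywhere. Fatou's lemma then gives $\limsup\int f\ln(f_n^*/p_n^*)\le0$, so the polygon converges whenever the histogram does. The substantial question is which properties of $f$ determine the *order* of the error. We answer it for the normal kernel, in any dimension.

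For densities $f,g$ on $\mathbb R^d$, put $D_\phi(f,g)=\int g\,\phi(f/g)$. The functions
$$\phi_H(t)=(\sqrt t-1)^2,\qquad \phi_I(t)=t\ln t-t+1,\qquad \phi_\chi(t)=(t-1)^2$$
give the squared Hellinger distance $D_H$, the information divergence $D_I$ and the $\chi^2$-divergence $D_\chi$. They satisfy $D_H\le D_I\le D_\chi$. Let $\gamma_h$ be the $N(0,h^2I)$ density and $\gamma=\gamma_1$. Let $\mathcal M_h$ be the set of densities $G*\gamma_h$, where $G$ is a probability measure. We study
$$A_\phi(f,h)=\inf_{g\in\mathcal M_h}D_\phi(f,g),\tag{1.1}$$
which is nondecreasing in $h$. It is the bias term in the theory of normal mixture estimators. As recalled in Section 4.2, $A_I$ also measures the gap between the rate-distortion function of $f$ and the Shannon lower bound.

Upper bounds for (1.1) are well developed. Ghosal and van der Vaart (2007) treated twice differentiable densities. Kruijer, Rousseau and van der Vaart (2010) and Shen, Tokdar and Ghosal (2013) reached the order $h^{2s}$ for every smoothness $s$, under local Hölder and integrability conditions. Related constructions are due to Maugis-Rabusseau and Michel (2013) and Scricciolo (2014). Nguyen (2026) studies qualitative approximability by finite mixtures, and Ma, Wu and Yang (2024) study the approximation of a mixture by finite ones. In information theory, Linkov (1965), Linder and Zamir (1994) and Koch (2016) showed that the Shannon gap tends to zero, and Kostina (2017) gave upper bounds for regular densities. We know of no earlier characterization of the densities having a given rate.

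For each integer $r\ge1$ we define an explicit functional $\Omega_\phi(f,h)$. Our main result is that, for $\phi=\phi_H$ or $\phi_I$, every density $f$, every $h>0$ and every $0<\sigma<2r$,
$$C^{-1}A_\phi(f,c_0h)\ \le\ \Omega_\phi(f,h)\ \le\ C\sup_{b\ge h}\,(h/b)^\sigma A_\phi(f,b).\tag{1.2}$$
The constants depend only on $d,r,\sigma$. Consequently $A_\phi$ has exact order $h^\kappa\ln^\beta(1/h)$, with $0<\kappa<2r$, if and only if $\Omega_\phi$ has. Rates faster than every power of $h$ are not determined by (1.2).

Two phenomena emerge. Zeros limit the rate even for infinitely differentiable densities. On the other hand, the known bound $h^{2s}$ is not sharp: under the conditions of Shen et al. (2013) it improves to $(h^2/\ln(1/h))^s$. Informally, a wave of relative amplitude $\varepsilon$ and frequency $\xi$ can be deconvolved without loss of positivity as long as $\varepsilon e^{h^2|\xi|^2/2}\le1$.

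This cutoff is familiar from deconvolution (Carroll and Hall 1988). The form of (1.2) and the recursion behind its second half follow classical approximation theory (DeVore and Lorentz 1993). Moduli with a position-dependent step are used by Ditzian and Totik (1987); ours has a step that depends on $f$ itself. Positivity is restored by a local version of Barron's device of adding a reference density.

Section 2 defines $\Omega_\phi$, and Section 3 proves (1.2). Section 4 derives rates for approximation, source coding and estimation. Three lemmas are proved in the appendix.

**Convention** The letters $c,C$ denote positive constants that may change from line to line. In the proofs of the lemmas and of Theorems 3.1 and 3.2 they depend only on $d$, $r$ and, where it appears, $\sigma$. We write $a\asymp b$ for $cb\le a\le Cb$. The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$. The average over a ball $B$ is $\operatorname{av}_B$, and $|\nabla^ru|=\sum_{|\alpha|=r}|\partial^\alpha u|$.

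## 2 A modulus of smoothness with variable step

### 2.1 Construction

Let $w(x)=2^{-d}e^{-|x|_1}$ and $w_h=h^{-d}w(\cdot/h)$. The local mean and the local oscillation of $f$ are
$$m_h=w_h*f,\qquad o_h(x)=\frac12\iint|f(y)-f(z)|\,w_h(x-y)\,w_h(x-z)\,dy\,dz .$$
A density on $\mathbb R^d$ is not constant, so $0<o_h\le m_h$. Define the *relative oscillation* and the *step* by
$$\varepsilon_h=\frac{o_h}{m_h},\qquad t_h=\frac h{\sqrt{\ln(e/\varepsilon_h)}}.\tag{2.1}$$

To the three divergences we attach the convex functions
$$\Phi_H(z)=\frac{z^2}{1+z},\qquad \Phi_I(z)=z\ln(1+z),\qquad \Phi_\chi(z)=z^2,\qquad z\ge0 .$$
In each case $\phi(t)\asymp\Phi(|t-1|)$ for $t\ge0$. Fix an integer $r\ge1$ and put $p=2r+2$. The local error of polynomial approximation is
$$\delta_h(x)=\inf_{\deg P<r}\ \operatorname{av}_{y\in B(x,t_h(x))}\ m_h(x)\,\Phi\Big(\frac{|f(y)-P(y)|}{m_h(x)}\Big).$$
Our modulus is the sum of a smoothness term and a flatness term:
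$$\Omega_\phi(f,h)=S(h)+F(h),\qquad S(h)=\int\delta_h,\qquad F(h)=\int m_h\,\varepsilon_h^{\,p}.\tag{2.2}$$

### 2.2 Auxiliary results

Both $A_\phi$ and $\Omega_\phi$ are unchanged when $f$ and $h$ are dilated together. We therefore take $h=1$ in this subsection and omit it from the notation.

We have $\min(1,z)^2/2\le\Phi_H\le\Phi_I\le\Phi_\chi$. Moreover $\Phi(z)/z$ is nondecreasing and $\Phi(z)/z^2$ is nonincreasing. Hence
$$\Phi(az)\le\max(1,a^2)\,\Phi(z),\qquad a\,\Phi(z/a)\le\max(1,b/a)\;b\,\Phi(z/b).\tag{2.3}$$
For a positive weight $M$, write $[u]_M=\int M\,\Phi(|u|/M)$. This functional is convex in $u$ and nonincreasing in $M$, and $[u+v]_M\le2[u]_M+2[v]_M$.

Since $w(x-z)\le e^{|x-y|_1}w(y-z)$, we have
$$\frac{m(x)}{m(y)}\le e^{|x-y|_1},\qquad \frac{\varepsilon(x)}{\varepsilon(y)}\le e^{3|x-y|_1},\qquad \frac{t(x)^2}{t(y)^2}\le1+3|x-y|_1.\tag{2.4}$$
Factors produced by (2.4) will often be absorbed into a Gaussian factor. Note also that $\varepsilon=e^{1-1/t^2}$, so $\varepsilon t^{-k}$ is bounded for each fixed $k$. It follows that
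$$\int|f(y)-m(x)|\,w(x-y)\,dy\le2m(x)\varepsilon(x),\qquad \operatorname{av}_{B(x,t(x))}f\le Cm(x).\tag{2.5}$$

Put $K_\tau(x)=\tau^{-d}(1+|x|/\tau)^{-d-1}$, and for $0<s\le1$ let
$$\Gamma_su(x)=\int K_{st(x)}(x-y)\,e^{-|x-y|^2/32}\,|u(y)|\,dy .$$

**Lemma 2.1.** *If $M(x)\le e^{|x-y|_1}M(y)$ for all $x,y$, then $[\Gamma_su]_M\le C[u]_M$, uniformly in $s$. Also,*
$$\int\operatorname{av}_{B(x,t(x))}|u|\,dx\le C\int|u| .$$

**Lemma 2.2.** *There is a smooth function $\tilde f$ with $|\partial^\alpha\tilde f|\le Cm\,t^{-|\alpha|}$ for $|\alpha|\le r$, such that*
$$u=|f-\tilde f|+t^r|\nabla^r\tilde f|\qquad\text{satisfies}\qquad[u]_m\le CS .$$

**Lemma 2.3.** *There are $c_0\in\,]0,1/2[$ and real functions $V_\tau(x),W_\tau(x)$, continuous in $(\tau,x)\in\,]0,1]\times\mathbb R^d$, such that for $|\alpha|\le r$,*
$$|\partial^\alpha V_\tau(x)|\le C\tau^{-|\alpha|}(1+|x|/\tau)^{-r}K_\tau(x)\,e^{-|x|^2/4},\tag{2.6}$$
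$$|\partial^\alpha(\gamma-V_\tau*\gamma)(x)|\le Ce^{-(p+1)/\tau^2}e^{-|x|^2/8},\tag{2.7}$$
$$V_\tau=W_\tau*\gamma_{c_0},\qquad|W_\tau(x)|\le Ce^{1/(2\tau^2)}e^{-|x|^2/2}.\tag{2.8}$$

## 3 Approximability

### 3.1 The direct inequality

**Theorem 3.1.** *For each of the three divergences, every density $f$ on $\mathbb R^d$ and every $h>0$,*
$$A_\phi(f,c_0h)\le C\,\Omega_\phi(f,h),$$
*where $c_0$ and $C$ depend only on $d$ and $r$.*

**Proof** Take $h=1$. Write $\gamma^z=\gamma(\cdot-z)$, $V^z=V_{t(z)}$ and $W^z=W_{t(z)}$. Define
$$G_0=m*\gamma_{\sqrt{1-c_0^2}}+\int W^z*\big\{\gamma^z\,(f-m(z))\big\}\,dz .$$
By (2.4), the first term lies between $2c_1m$ and $Cm$ for some $c_1>0$. For the second term, use
$$e^{-|x-y|^2/2}\gamma(y-z)\le Ce^{-|x-z|^2/8}w(y-z).$$
By (2.8) and (2.5), the integrand at $x$ is at most $Cm(z)\varepsilon(z)^{1/2}e^{-|x-z|^2/8}$ in absolute value. The second term is therefore at most $C_1m\varepsilon^{1/2}$ in absolute value.

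Choose $C_2$ such that $C_1a^{1/2}\le c_1+C_2a^p$ for $0\le a\le1$, and put
$$G=G_0+C_2\,m\,\varepsilon^p,\qquad g=G*\gamma_{c_0}.$$
Then $G\asymp m$. In particular $G$ is positive, and $g\asymp m$.

We now compare $g$ with $f$. Let $T$ be the operator $Tv=\int V^z*(\gamma^zv)\,dz$. Then
$$g-Tf=\int m(z)\,(\gamma^z-V^z*\gamma^z)\,dz+C_2\,(m\varepsilon^p)*\gamma_{c_0},$$
so (2.7) and (2.4) give
$$|g-Tf|\le Cm\varepsilon^p.\tag{3.1}$$
The kernel of $T$ is $T(x,y)=\int V^z(x-y)\gamma(y-z)\,dz$. Replacing $t(z)$ by $t(x)$ in (2.6) costs a fixed power of $(1+|x-y|)(1+|y-z|)$. Hence
$$|T(x,y)|\le C\big(1+|x-y|/t(x)\big)^{-r}K_{t(x)}(x-y)\,e^{-|x-y|^2/8}.\tag{3.2}$$

The operator $T$ almost reproduces polynomials. Fix $x$ and let $P(y)=(y-x)^\alpha$ with $|\alpha|<r$. Then $\gamma^zP$ is a linear combination of the derivatives of $\gamma^z$ of order less than $r$, with coefficients bounded by $C(1+|x-z|)^r$. Since $\int\gamma^z\,dz=1$, (2.7) yields
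$$|P(x)-TP(x)|\le C\varepsilon(x)^{p+1}.$$
Let $\tilde f$ and $u$ be as in Lemma 2.2, and let $Q_x$ be the Taylor polynomial of $\tilde f$ at $x$ of degree $r-1$. We obtain
$$|\tilde f(x)-TQ_x(x)|\le Cm(x)\,t(x)^{-r}\varepsilon(x)^{p+1}\le Cm(x)\varepsilon(x)^p.\tag{3.3}$$

Taylor's formula and (2.4) give
$$|\tilde f(y)-Q_x(y)|\le C\Big(\frac{|y-x|}{t(x)}\Big)^r(1+|y-x|)^{r/2}\int_0^1u\big(x+s(y-x)\big)\,ds .$$
Integrate against (3.2) and substitute $y'=x+s(y-x)$. This shows that $|T(\tilde f-Q_x)(x)|\le C\int_0^1\Gamma_su(x)\,ds$. Also $|T(f-\tilde f)|\le C\Gamma_1u$. Together with (3.1) and (3.3), we get
$$|f-g|\le u+C\,\Gamma_1u+C\int_0^1\Gamma_su\,ds+Cm\varepsilon^p .$$
Lemmas 2.1 and 2.2 now imply $[f-g]_m\le C(S+F)$.

It remains to normalize $g$. Let $a=\int g\asymp1$. Since $\int m=1$, Jensen's inequality gives $\Phi(|a-1|)\le[f-g]_m$. Moreover $|g-g/a|\le Cm|a-1|$. The density $g/a$ belongs to $\mathcal M_{c_0}$ and is comparable to $m$. By (2.3),
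$$D_\phi(f,g/a)\le C[f-g/a]_m\le C[f-g]_m\le C(S+F).\qquad\blacksquare$$

### 3.2 The converse inequality

**Theorem 3.2.** *Let $\phi=\phi_H$ or $\phi_I$, and let $0<\sigma<2r$. For every density $f$ on $\mathbb R^d$ and every $h>0$,*
$$\Omega_\phi(f,h)\le C\sup_{b\ge h}\,(h/b)^\sigma A_\phi(f,b),$$
*where $C$ depends only on $d$, $r$ and $\sigma$.*

**Proof** Write $A(h)=A_\phi(f,h)$, and let $A^*(h)$ be the supremum, which we may assume finite. The function $h^{-\sigma}A^*(h)$ is nonincreasing. Suppose that a function $U\ge0$ is $O(b^\sigma)$ as $b\to\infty$ and that, for some $\lambda<1$,
$$U(\lambda b)\le\tfrac12\lambda^\sigma U(b)+C'A^*(b)\quad\text{for all }b>0.\tag{3.4}$$
Iteration then gives $U\le2C'\lambda^{-\sigma}A^*$. We use this principle twice.

We also need two bounds for $g=G*\gamma\in\mathcal M_1$. A bar marks the quantities of Section 2.1 computed from $g$. Since $w*\gamma\ge cw$, we have $G*w\le C\bar m$. Hence, using Hölder's inequality for the second bound,
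$$|\partial^\alpha g|\le C\bar m\quad(|\alpha|\le r),\qquad\frac{|\nabla g|_1^{2r}}{g^{2r-1}}\le G*(|\cdot|_1^{2r}\gamma)\le C\bar m.\tag{3.5}$$
Put $v=(\sqrt f-\sqrt g)^2$, so that $\int v\le D_\phi(f,g)$.

*The flatness term.* For $0<\eta\le1$, let
$$N_f(\eta,h)=\int_{\{\varepsilon_h>\eta\}}m_h\le1 .$$
We have $|f-g|\le\eta f/8+16v/\eta$. At a point where $w_h*v\le\eta^2m_h/128$, both $|m_h-\bar m_h|$ and $|o_h-\bar o_h|$ are thus at most $\eta m_h/4$. There $m_h\le2\bar m_h$, and $\varepsilon_h>\eta$ implies $\bar\varepsilon_h>\eta/2$. Therefore
$$N_f(\eta,h)\le2N_g(\eta/2,h)+128\,\eta^{-2}\int v,\tag{3.6}$$
and the same holds with $f$ and $g$ exchanged.

Suppose that $g(x)<\bar m(x)/2$. By (3.5), $g\le3\bar m(x)/4$ on a ball of fixed radius about $x$. Then (2.5) gives $\bar\varepsilon(x)>2\eta_0$ for a constant $\eta_0\in\,]0,1/2]$.

Let $\lambda\le c_2\eta$ and $R=(\lambda|\nabla g|_1-\eta g/4)_+$. If the constant $c_2<1$ is small enough, (3.5) shows that $R$ vanishes where $g\ge\bar m/2$. Everywhere,
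$$R\le\frac{\eta g}4\Big(\frac{4\lambda|\nabla g|_1}{\eta g}\Big)^{2r}\le C\eta\,(\lambda/\eta)^{2r}\,\bar m .$$
Consequently
$$\int R\le C\eta\,(\lambda/\eta)^{2r}N_g(2\eta_0,1).$$

For independent real variables $Z,Z'$ with density $e^{-|z|}/2$ and a smooth function $k$,
$$\tfrac12\mathbf E|k(Z)-k(Z')|\le\int|k'(z)|\,\mathbf P(Z<z)\,\mathbf P(Z>z)\,dz\le\mathbf E|k'(Z)| .$$
Applying this to one coordinate at a time gives
$$\bar o_\lambda\le w_\lambda*(\lambda|\nabla g|_1)\le\eta\,\bar m_\lambda/4+w_\lambda*R .$$
It follows that $N_g(\eta/2,\lambda)\le(4/\eta)\int R$. Apply (3.6) in both directions, take the infimum over $g$, and rescale. For $\lambda\le c_2\eta$ and $b>0$ we obtain
$$N_f(\eta,\lambda b)\le C(\lambda/\eta)^{2r}N_f(\eta_0,b)+C\eta^{-2}A(b).\tag{3.7}$$

With $\eta=\eta_0$ and $\lambda$ small, this is (3.4), because $\sigma<2r$. Hence $N_f(\eta_0,\cdot)\le CA^*$. Next, (3.7) with $\lambda=c_2\eta$ gives
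$$N_f(\eta,h)\le C\eta^{-2}A^*\big(h/(c_2\eta)\big)\le C\eta^{-2-\sigma}A^*(h).$$
Since $p>2+\sigma$, we conclude that
$$F(h)=\int_0^1p\,\eta^{p-1}N_f(\eta,h)\,d\eta\le CA^*(h).\tag{3.8}$$

*The smoothness term.* Again let $g\in\mathcal M_1$. Put
$$M=m+\bar m,\qquad\psi=M\,\Phi(|f-g|/M).$$
Since $g\le CM$, (2.3) gives $\int\psi\le CD_\phi(f,g)$.

For $\Phi_H$ and $\Phi_I$ one has
$$a\,\Phi(z/a)\le b\,\Phi(z/b)+zb/a .$$
For $\Phi_I$ this follows from $1+z/a\le(1+z/b)(1+b/a)$. For $\Phi_H$, use (2.3) if $a\ge b$, and $\Phi_H(z)\le z$ otherwise.

Let $\lambda\le1$ and $B_x=B(x,t_\lambda(x))$. Take $P=0$ in the definition of $\delta_\lambda(x)$, and apply the last inequality with $a=m_\lambda(x)$ and $b=M(x)$. Using $f\le|f-g|+CM$ and (2.5) at scale $\lambda$, we get
$$\delta_\lambda(x)\le C\operatorname{av}_{B_x}\psi+CM(x).\tag{3.9}$$
The case $\lambda=1$, Lemma 2.1 and rescaling show that $S(b)\le C(1+A(b))$. Thus $S(b)=O(b^\sigma)$ as $b\to\infty$.

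Now let $\lambda\le1/2$. We improve (3.9) on the set
$$\mathcal G=\{x:\ \varepsilon(x)\le\lambda^{4d}/4,\ \ \bar m(x)\le4m(x)\}.$$
Where $\bar m>4m$, the inequality $g\le2f+2v$ gives $M\le5\,w*v$. At the other points outside $\mathcal G$ we have $M\le C_\lambda m\varepsilon^p$, where $C_\lambda$ may depend on $\lambda$. Hence
$$\int_{\mathcal G^c}M\le C_\lambda F(1)+5D_\phi(f,g).\tag{3.10}$$

Let $x\in\mathcal G$. From $w_\lambda\le\lambda^{-d}w$ and (2.5) we obtain, at the point $x$,
$$m_\lambda\ge m/2\ge M/10,\qquad\varepsilon_\lambda\le2\lambda^{-2d}\varepsilon\le\sqrt\varepsilon,\qquad t_\lambda\le\sqrt2\,\lambda t\le t.\tag{3.11}$$
With $V=V_{t(x)}$ and $|\alpha|=r$, write
$$\partial^\alpha g=G*\partial^\alpha(\gamma-V*\gamma)+\partial^\alpha V*(g-\tilde f)+V*\partial^\alpha\tilde f .$$
Bound the first term by (2.7), and the other two by (2.6) and (2.4). This gives
$$t(x)^r\sup_{B(x,t(x))}|\nabla^rg|\le CY(x),\qquad Y=m\varepsilon^p+\Gamma_1(|f-g|+u).$$
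By (3.5), the left side is also at most $CM(x)$. So on $B_x$, the function $g$ differs from its Taylor polynomial of degree $r-1$ at $x$ by at most $C\lambda^r\min(Y(x),M(x))$. Using this polynomial in $\delta_\lambda(x)$, together with (2.3) and (3.11), we find
$$\delta_\lambda(x)\le C\operatorname{av}_{B_x}\psi+C\lambda^{2r}M(x)\,\Phi\big(Y(x)/M(x)\big),\qquad x\in\mathcal G.\tag{3.12}$$

Lemmas 2.1 and 2.2 give $[Y]_M\le C\big(F(1)+S(1)+D_\phi(f,g)\big)$. Integrate (3.12) over $\mathcal G$ and (3.9) over its complement, using (3.10) and Lemma 2.1. After taking the infimum over $g$ and rescaling, we have
$$S(\lambda b)\le C\lambda^{2r}S(b)+C_\lambda\big(F(b)+A(b)\big),$$
with $C$ independent of $\lambda$. By (3.8), this is (3.4) for small $\lambda$. Hence $S\le CA^*$. ∎

Call a positive function $\omega$ on $]0,1]$ a *regular rate of order $\sigma$* if, for some constant $B$,
$$B^{-1}\omega(h)\le\omega(b)\le B\,(b/h)^\sigma\omega(h),\qquad0<h\le b\le1 .$$
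An example is $h^\kappa\ln^\beta(e/h)$, with $0<\kappa<\sigma$ and $\beta\in\mathbb R$.

**Corollary 3.1.** *Let $\phi=\phi_H$ or $\phi_I$, and let $\omega$ be a regular rate of order $\sigma<2r$. For every density $f$, as $h\to0$,*
$$A_\phi(f,h)=O(\omega(h))\iff\Omega_\phi(f,h)=O(\omega(h)),$$
$$A_\phi(f,h)\asymp\omega(h)\iff\Omega_\phi(f,h)\asymp\omega(h).$$

**Proof** Theorem 3.1 transfers upper bounds from $\Omega$ to $A$, and lower bounds from $A$ to $\Omega$.

Suppose that $A=O(\omega)$. Since $\gamma_b\ge(h/b)^d\gamma_h$ for $b\ge h$, $A(b)$ is finite and grows at most logarithmically. For $\sigma<\sigma'<2r$ and $k\ge1$, Theorem 3.2 then gives
$$\Omega(f,h)\le CA(kh)+Ck^{\sigma-\sigma'}\omega(h)+Ch^{\sigma'},$$
with $C$ independent of $k$. Here $h^{\sigma'}=o(\omega(h))$. The choice $k=1$ shows that $\Omega=O(\omega)$. If also $\Omega\ge c\omega$, a large fixed $k$ gives $A(kh)\ge c\omega(h)\ge c'\omega(kh)$. ∎

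**Remark 3.1.** The supremum in Theorem 3.2 cannot be replaced by $A_\phi(f,h)$. Indeed this quantity vanishes on $\mathcal M_h$, whereas $F(h)>0$.

**Remark 3.2.** We do not prove a general converse in $\chi^2$-divergence. If $f\le Bm_h$, however, the polynomials of Section 5.2 show that $\Omega_\chi(f,h)\le C(1+B)\,\Omega_H(f,h)$. Since $A_H\le A_\chi$, Theorem 3.2 then holds for $\phi_\chi$, with a constant depending on $B$.

## 4 Rate of convergence

In this section the constants may depend on $f$ and on the other fixed parameters.

### 4.1 Explicit orders

Let $s>0$. Suppose that to each $x$ with $f(x)>0$ there correspond a number $L(x)>0$, measurable in $x$, and a polynomial $P_x$ of degree at most $s$, such that for $|y|\le1/L(x)$,
$$\begin{aligned}|f(x+y)-f(x)|&\le f(x)\,(L(x)|y|)^{\min(s,1)},\\|f(x+y)-P_x(y)|&\le f(x)\,(L(x)|y|)^s.\end{aligned}\tag{4.1}$$

**Theorem 4.1.** *Assume (4.1). Let $r>s$, $k=p\min(s,1)$ and $0<\eta\le1$. Then*
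$$\Omega_I(f,h)\le C\int f\left\{\frac{\min(1,hL)^{2s}}{\ln^s(e/\eta)}+\frac{\min(1,hL)^k}{\eta^p}+\ln_+(hL)\right\},\tag{4.2}$$
*with $C$ independent of $h$ and $\eta$. In particular, if $\int L^{2s+\theta}f<\infty$ for some $\theta>0$, then*
$$A_I(f,h)=O\Big(\big(h^2/\ln(1/h)\big)^s\Big).\tag{4.3}$$

**Proof** The function $j(a,b)=|a-b|^p/(a+b)^{p-1}$ is convex and homogeneous. Apply (4.1) at whichever of $x$ and $x+y$ carries the larger value of $f$. This gives
$$\int j\big(f(x),f(x+y)\big)\,dx\le2\int f\min(1,L|y|)^k .$$
By Jensen's inequality, both $F(h)$ and $\int j(f,m_h)$ are at most $CJ$, where $J=\int f\min(1,hL)^k$. Hence the set
$$\mathcal G=\{\varepsilon_h\le\eta,\ \ m_h/2\le f\le2m_h,\ \ hL\le1\}$$
satisfies $\int_{\mathcal G^c}m_h\le C\eta^{-p}J$.

On $\mathcal G$, the polynomial in (4.1) gives $\delta_h\le2f\,(hL)^{2s}\ln^{-s}(e/\eta)$. Outside $\mathcal G$ we take $P=0$. The first line of (4.1) implies $m_h\ge cf\min(1,(hL)^{-d})$, so by (2.5),
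$$\delta_h(x)\le Cm_h(x)+C\operatorname{av}_{B(x,t_h(x))}\big(f\ln_+(hL)\big).$$
Integration and Lemma 2.1 prove (4.2).

For (4.3), choose $r$ so large that $k\ge2s+\theta$, take $\eta=h^{\theta/(2p)}$, and apply Theorem 3.1. ∎

**Remark 4.1.** The Hölder and integrability conditions of Shen et al. (2013) imply the hypotheses of (4.3). Take for $L$ a large multiple of the maximum of $1$, the ratios $|\partial^\alpha f/f|^{1/|\alpha|}$ with $0<|\alpha|<s$, and $(L_0/f)^{1/s}$, where $L_0$ is their Hölder envelope. No further tail condition is needed.

**Theorem 4.2.** *Let $d=1$ and $h\to0$.*

*(a) If $f(x)\propto x^ae^{-x}$ on $]0,\infty[$, with $a>-1$, then $A_H\asymp A_I\asymp h^{a+1}$.*

*(b) For the infinitely differentiable density proportional to $x^2e^{-1/(1-x^2)}$ on $]-1,1[$, one has $A_H\asymp A_I\asymp h^3$.*

*(c) If $f(x)\propto e^{-|x|^a}$, where $a>0$ is not an even integer, then*
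$$A_H\asymp A_I\asymp A_\chi\asymp\big(h^2/\ln(1/h)\big)^{a+1/2}.$$

**Proof** By Corollary 3.1 and Theorem 3.1, it suffices to establish the same orders for $\Omega$, with $r$ as large as we wish.

(a), (b) Put $a=2$ in case (b), and fix an integer $s>(a+1)/2$. By Taylor's formula, (4.1) holds with $L=C(1+1/x)$ in case (a), and with $L=C(1/|x|+(1-x^2)^{-2})$ in case (b). Then (4.2) with $\eta=1$ gives $\Omega_I=O(h^{a+1})$.

Conversely, $h^{-a}f(h\,\cdot)$ converges in $L_1(w)$ to a nonconstant function. Hence $m_h\ge ch^a$ and $\varepsilon_h\ge c$ on $[-h,h]$, and $F(h)\ge ch^{a+1}$.

(c) Put $\tau=h/\sqrt{\ln(1/h)}$ and $\mathcal I=\{|x|\le h^{-1/(4a)}\}$. Outside $\mathcal I$, monotonicity gives $f\le Cm_h$ near each point, so $\delta_h\le Cm_h$. This region contributes less than any power of $h$ to $\Omega_\chi$.

For $x\in\mathcal I$ and $|y|\le\sqrt h$ we have $f(x+y)/f(x)=1+O(h^\beta)$, with $\beta=\min(a/2,1/4)$. The remaining $y$ have $w_h$-mass $\exp(-h^{-1/2})$, whereas $f(x)\ge c\exp(-h^{-1/4})$. So on $\mathcal I$,
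$$m_h\asymp f,\qquad\varepsilon_h=O(h^\beta),\qquad t_h\le C_1\tau .$$
In particular $F(h)=o(\tau^{2a+1})$ for large $r$.

For $|x|\le2C_1\tau$, the constant polynomial $f(0)$ gives $\delta_h(x)\le C\tau^{2a}$. On the rest of $\mathcal I$, Taylor's formula gives
$$\delta_h(x)\le C\tau^{2r}f(x)\big(|x|^{a-r}+|x|^{ra-r}\big)^2 .$$
Integration yields $\Omega_\chi=O(\tau^{2a+1})$.

For the lower bound, note that $\varepsilon_h\ge ch^a$ on $[-h,h]$, so $t_h\ge c_1\tau$ there. Near zero, $f(y)=f(0)(1-|y|^a+O(|y|^{2a}))$, and $|y|^a$ is not a polynomial. By scaling, for $|x|\le c_1\tau/2$ every $P$ of degree less than $r$ satisfies
$$\operatorname{av}_{B(x,t_h(x))}|f-P|\ge c\tau^a .$$
Jensen's inequality gives $\delta_h(x)\ge c\tau^{2a}$ for these $x$. Hence $\Omega_H\ge c\tau^{2a+1}$. ∎

### 4.2 The Shannon lower bound

Let $X$ have density $f$ and finite differential entropy $\mathsf H(f)$. Its rate-distortion function and the gap to the Shannon lower bound are
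$$R(\Delta)=\inf\{I(X;Y):\mathbf E|X-Y|^2\le d\Delta\},\qquad\Lambda(\Delta)=R(\Delta)-\mathsf H(f)+\tfrac d2\ln(2\pi e\Delta).$$

**Theorem 4.3.** *Let $\mathsf H(f)$ be finite, and let $\omega$ be a regular rate of order less than $2r$ that tends to zero at zero. Then $\Lambda(\Delta)\asymp\omega(\sqrt\Delta)$ as $\Delta\to0$ if and only if $\Omega_I(f,h)\asymp\omega(h)$ as $h\to0$. The same holds with $O(\cdot)$ in place of $\asymp$.*

**Proof** We use the classical variational formula (see Csiszár 1974): for $\beta>0$,
$$\inf_Y\big\{I(X;Y)+\beta\,\mathbf E|X-Y|^2\big\}=\inf_G\ \mathbf E\Big[-\ln\int e^{-\beta|X-y|^2}G(dy)\Big].$$
With $\beta=1/(2h^2)$ and $\ell(z)=\frac d2(z-1-\ln z)$, it becomes
$$A_I(f,h)=\inf_{\Delta>0}\big\{\Lambda(\Delta)+\ell(\Delta/h^2)\big\}.\tag{4.4}$$
In particular $\Lambda(\Delta)\ge A_I(f,\sqrt\Delta)\ge0$.

Either condition in the theorem therefore implies $A_I(f,h)\to0$, the second by Theorem 3.1. By (4.4), the convex nonincreasing function $R$ is then finite on $]0,\infty[$. Convex duality inverts (4.4):
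$$\Lambda(\Delta)=\sup_{z>0}\big\{A_I\big(f,\sqrt{\Delta/z}\big)-\ell(z)\big\}.$$
Thus $\Lambda$ is nondecreasing, and (4.4) gives $A_I(f,\sqrt{2\Delta})\ge\min\{\Lambda(\Delta),\ell(1/2)\}$. For small $\Delta$ we conclude that
$$A_I(f,\sqrt\Delta)\le\Lambda(\Delta)\le A_I(f,\sqrt{2\Delta}).$$
Corollary 3.1 completes the proof. ∎

**Remark 4.2.** The gap has exact order $\Delta^{(a+1)/2}$ for the gamma sources of Theorem 4.2(a). It has exact order $(\Delta/\ln(1/\Delta))^{a+1/2}$ for the generalized Gaussian sources of Theorem 4.2(c). The Laplace source is the case $a=1$ of the latter.

### 4.3 A smooth Bayes estimator

Put a prior $\Pi$ on the densities $G*\gamma_b$ as follows. The measure $G$ is a Dirichlet process whose finite base measure $\alpha$ has a positive continuous density. Independently, $1/b$ has a gamma distribution. Let $\hat f_i$ be the posterior mean density after $i$ independent observations from $f$. For a fixed bandwidth this estimator has Barron's form, a convex combination of a data-driven density and a reference density.

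**Theorem 4.4.** *Let $f$ be bounded with compact support, and suppose that $A_H(f,h)=h^{\kappa+o(1)}$ with $0<\kappa<\infty$. Then*
$$\frac1n\sum_{i=0}^{n-1}\mathbf E\,D_I(f,\hat f_i)=n^{-\kappa/(\kappa+d)+o(1)}.$$

**Proof** By the chain rule, the sum equals $D_I(f^{\otimes n},q)$, where $q=\int g^{\otimes n}\,d\Pi(g)$. Put $h=n^{-1/(\kappa+d)}$ and let $n$ be large.

*Upper bound.* We follow the discretization method of Ghosal and van der Vaart (2007). Choose $g=G*\gamma_h$ with $D_H(f,g)\le2A_H(f,h)$. We may suppose that $G$ is carried by a ball $B$ containing the support of $f$, since projecting $G$ onto $B$ increases $g$ on $B$.

Cover $B$ by $O(h^{-d})$ cubes of side $h$. On each cube, use Carathéodory's theorem to replace $G$ by $O(\ln^dn)$ atoms with the same moments of order less than $l=\lceil\ln n\rceil$. Directional derivatives of $\gamma$ of order $l$ are $O(\sqrt{l!})$. So $g$ changes uniformly by at most $Ch^{-d}d^{l/2}/\sqrt{l!}$, which is smaller than any power of $1/n$.

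Add the centres of the cubes to the list of atoms. Round all atoms to a grid of mesh $n^{-4}$, and mix in the uniform law on the atoms with weight $1/n$. We obtain $N=O(h^{-d}\ln^dn)$ grid cells $U_j$ with weights $p_j\ge1/(nN)$.

Consider the pairs $(G',b)$ such that
$$h\le b\le h(1+1/n),\qquad1-\frac1n\le\frac{G'(U_j)}{p_j}\le1-\frac1{2n}\quad\text{for all }j.$$
Since $\alpha(U_j)\asymp n^{-4d}$, the Dirichlet density shows that this set has prior mass at least $\exp(-Ch^{-d}\ln^{d+1}n)$. On it, $g'=G'*\gamma_b$ satisfies $g'\ge(1-C/n)g-n^{-2}$ everywhere and $g'\ge n^{-2}$ on $B$. As $\phi_I(t)\le C\ln(e+t)\,\phi_H(t)$, we get $D_I(f,g')\le C(A_H(f,h)+1/n)\ln n$. Jensen's inequality now gives
$$D_I(f^{\otimes n},q)\le Ch^{-d}\ln^{d+1}n+CnA_H(f,h)\ln n=n^{d/(\kappa+d)+o(1)}.$$

*Lower bound.* Write $\rho(q)=\int\sqrt{f^{\otimes n}q}$. This functional is subadditive, and $D_I(f^{\otimes n},q)\ge-2\ln\rho(q)$. Let $k=\lfloor c_1h^{-d}\rfloor$, with $c_1$ small. We split the prior into three parts, giving $q=q_1+q_2+q_3$.

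The first part is $\{b\ge h\}$. Under the normalized $q_1$, the conditional density of each observation given the earlier ones belongs to $\mathcal M_h$. Integrating one variable at a time gives $\rho(q_1)\le(1-A_H(f,h)/2)^n$.

In the second part, $b<h$ and the stick-breaking weights of $G$ after the first $k$ have sum greater than $1/4$. That sum has mean $e^{-ck}$ (Sethuraman 1994). Hence $\rho(q_2)\le2e^{-ck/2}$.

Every density in the remaining part gives mass at least $1/2$ to some union of $Ck$ cubes of the grid of side $h$. If $c_1$ is small, $f$ gives each such union mass at most $1/8$. Consider the event that some such union contains at least $n/4$ observations. By Hoeffding's inequality, its complement has $q_3$-measure at most $e^{-n/8}$. The event itself has $f^{\otimes n}$-probability at most $2^{Ch^{-d}}e^{-n/32}$, because only $O(h^{-d})$ cubes meet $B$. Thus $\rho(q_3)\le2e^{-cn}$.

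Altogether,
$$D_I(f^{\otimes n},q)\ge c\min\{nA_H(f,h),\,h^{-d}\}-C=n^{d/(\kappa+d)+o(1)}.\qquad\blacksquare$$

**Remark 4.3.** For the density of Theorem 4.2(b), the average risk is $n^{-3/4+o(1)}$. A single quadratic zero thus fixes the exponent at $3/4$, although the density is infinitely differentiable.

## 5 Appendix

### 5.1 Proof of Lemma 2.1

Let $\Gamma(x,y)$ be the kernel of $\Gamma_s$. Clearly $\int\Gamma(x,y)\,dy\le C$. If $1/a\le\tau/\tau'\le a$, then $K_\tau\le a^{2d+1}K_{\tau'}$. By (2.4), we may therefore replace $t(x)$ by $t(y)$ at the cost of a power of $1+|x-y|$. It follows that
$$\int\Gamma(x,y)\,e^{|x-y|_1}\,dx\le C .$$
Jensen's inequality and (2.3) give
$$M(x)\,\Phi\Big(\frac{\Gamma_su(x)}{M(x)}\Big)\le C\int\Gamma(x,y)\,e^{|x-y|_1}M(y)\,\Phi\Big(\frac{|u(y)|}{M(y)}\Big)\,dy .$$
Integration in $x$ proves the first claim. The second follows from $\operatorname{av}_{B(x,t(x))}|u|\le C\Gamma_1u(x)$ and the bound on $\int\Gamma(x,y)\,dx$.

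### 5.2 Proof of Lemma 2.2

Let $B_z=B(z,t(z))$. Let $P_z$ be the polynomial of degree less than $r$ that has the same moments of order less than $r$ as $f$ on $B_z$. The map $f\mapsto P_z$ is linear and fixes polynomials of degree less than $r$. By scaling, it satisfies $\sup_{B_z}|P_z|\le C\operatorname{av}_{B_z}|f|$. Hence $|P_z|\le Cm(z)$ on $B_z$, by (2.5).

For every $P$ of degree less than $r$ we also have $|f-P_z|\le|f-P|+C\operatorname{av}_{B_z}|f-P|$ on $B_z$. Jensen's inequality then gives
$$\operatorname{av}_{B_z}\,m(z)\,\Phi\big(|f-P_z|/m(z)\big)\le C\delta(z).\tag{5.1}$$
In particular, $\beta(z)=\operatorname{av}_{B_z}|f-P_z|$ satisfies $[\beta]_m\le CS$.

Take a smooth $\zeta\ge0$, supported in $B(0,1/2)$ and equal to one on $B(0,1/4)$. Put
$$\pi(x,z)=\frac{t(z)^{-d}\,\zeta\big((x-z)/t(z)\big)}{\int t(y)^{-d}\,\zeta\big((x-y)/t(y)\big)\,dy},\qquad\tilde f(x)=\int\pi(x,z)P_z(x)\,dz .$$
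On $I_x=\{z:|x-z|\le t(z)/2\}$ we have $t(z)\asymp t(x)$ and $m(z)\asymp m(x)$. So $I_x$ has volume comparable to $t(x)^d$, the denominator is comparable to one, and
$$|\partial_x^\alpha\pi(x,z)|\le Ct(x)^{-d-|\alpha|}\,1_{I_x}(z).$$
Norms on polynomials of bounded degree are equivalent, which gives the stated bound on $\partial^\alpha\tilde f$. Jensen's inequality and (5.1) give $[f-\tilde f]_m\le CS$.

For $z,z'\in I_x$, both $B_z$ and $B_{z'}$ contain $B(x,ct(x))$. Therefore
$$|\partial^\alpha(P_z-P_{z'})(x)|\le Ct(x)^{-|\alpha|}\big(\beta(z)+\beta(z')\big).$$
When $|\alpha|=r$, for each fixed $z'$ we have
$$\partial^\alpha\tilde f(x)=\int\partial_x^\alpha\big\{\pi(x,z)(P_z-P_{z'})(x)\big\}\,dz .$$
Apply Leibniz's rule and average over $z'\in I_x$. This yields $t^r|\nabla^r\tilde f|\le C\Gamma_1\beta$, and Lemma 2.1 concludes the proof.

### 5.3 Proof of Lemma 2.3

For $s>-1$ and $\xi\in\mathbb R^d$, let
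$$a_{\xi,s}(x)=(1+s)^{-d/2}\exp\Big(\frac{i\xi\cdot x-|x|^2/2-s|\xi|^2/2}{1+s}\Big).$$
Gaussian integration gives $a_{\xi,s}*\gamma_b=a_{\xi,s+b^2}$ and $\gamma=(2\pi)^{-d}\int a_{\xi,1}\,d\xi$.

Put $\rho=\sqrt{8(p+1)}$ and $c_0=1/(4\rho)$. Let $\theta$ be smooth and even, with values in $[0,1]$, equal to one for $|\xi|\le\rho$ and to zero for $|\xi|\ge2\rho$. Define the real functions
$$V_\tau=(2\pi)^{-d}\int\theta(\tau\xi)\,a_{\xi,0}\,d\xi,\qquad W_\tau=(2\pi)^{-d}\int\theta(\tau\xi)\,a_{\xi,-c_0^2}\,d\xi .$$
Then $V_\tau(x)=\tau^{-d}\check\theta(x/\tau)e^{-|x|^2/2}$, where $\check\theta$ is a Schwartz function. This proves (2.6).

Next,
$$\gamma-V_\tau*\gamma=(2\pi)^{-d}\int\big(1-\theta(\tau\xi)\big)\,a_{\xi,1}\,d\xi,$$
and $|\partial^\alpha a_{\xi,1}(x)|\le C(1+|\xi|)^re^{-|\xi|^2/4}e^{-|x|^2/8}$. Integration over $|\xi|\ge\rho/\tau$ proves (2.7).

Finally, $W_\tau*\gamma_{c_0}=V_\tau$. For $|\xi|\le2\rho/\tau$ we have $|a_{\xi,-c_0^2}(x)|\le Ce^{1/(4\tau^2)}e^{-|x|^2/2}$. Since $\tau^{-d}\le Ce^{1/(4\tau^2)}$, (2.8) follows.
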